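# The Quadratic Price of Hiding Participation in Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\epsilon$-global Differential Privacy (DP), the optimal regret of a Bernoulli bandit is a sum of one term per arm, and Azize et al. (2025) determined these terms exactly. Global DP hides the rewards of a user. It does not hide whether the user took part, because removing one user moves all later users forward by one step. We show that the per-arm formula cannot be extended to policies that also hide participation: it can fail by a factor polynomial in the number of arms $K$.

First, we prove an instance-wise lower bound with a new term that couples the arms. This term is governed by an $h$-index of the instance and can be as large as $K^2/\epsilon$. Then, we design an algorithm that matches the per-arm term up to a constant and the new term up to $\log^3K$. Finally, we show that the minimax regret is, up to logarithms,
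$$\min\Big\{T,\ \ K^{1/3}T^{2/3}+\sqrt{KT/\epsilon},\ \ \sqrt{KT}+K^2/\epsilon\Big\}.$$
Thus, even at $\epsilon=1$, explore-then-commit is near-optimal until $T=K^{5/2}$. The extra cost disappears under approximate DP.

## 1 Introduction

Consider a clinical trial with $K$ treatments and $T$ slots. Patients are served in order of arrival, a bandit algorithm chooses their treatments, and the list of treatments is published. Global DP guarantees that this list says little about how a given patient reacted. A patient may also want to conceal having enrolled, since enrolment reveals a diagnosis. Had she stayed away, every later patient would have taken an earlier slot, and one more patient would have been recruited.

For order-independent statistics such as sums, replacing a record and removing a record have comparable effects. For bandits they do not. The standard private algorithms split the rewards into disjoint batches and use the fact that one user affects one batch. A removal changes every later batch of every arm. *We determine how much regret it costs to hide such a change.*

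**Related Works.** Under $\epsilon$-global DP, Sajed and Sheffet (2019) obtained regret of order $\sum_a\log T/\min\{\Delta_a,\epsilon\}$, where $\Delta_a$ is the gap of arm $a$. Lower bounds of this order are due to Shariff and Sheffet (2018) and Azize and Basu (2022). Azize et al. (2025) identified the asymptotic constant $\sum_a\Delta_a/\mathrm d_\epsilon(\mu_a,\mu^\star)$. The minimax regret is $\min\{T,\sqrt{KT}+K/\epsilon\}$ up to logarithms, both for pure DP and for $(\epsilon,\delta)$-DP with $\delta\le1/(100T)$; see Luu (2026, Theorem 4). All these results concern the replacement of one user, and their privacy terms grow linearly with $K$.

Andersson et al. (2026) introduced *edit-neighbouring* streams, in which one person's participation shifts the rest of the stream, and studied continual counting under this relation. We apply their notion to bandits and call it edit DP. It implies global DP, so the lower bounds above still hold. This raises a first question.

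> Q1. *Can the per-arm regret of global DP be kept, up to constants, when participation is hidden too?*

Luu (2026) studies joint DP, which is weaker than global DP, and finds a regime with regret $K^{1/3}T^{2/3}$. That proof shows that low regret requires classifying many arms, and our proof shares this outline. The obstacle there is the number of users, and it vanishes at constant $\epsilon$. The obstacle here is the length of an uninterrupted run of one arm, which leads to a second question.

> Q2. *Does hiding participation change the minimax rate, even at constant $\epsilon$?*

**Aim and Contributions.** We answer Q1 negatively and Q2 positively, with bounds that match up to logarithms.

1. *Instance-wise lower bound* (Theorem 2). Let $H$ be the largest $k$ such that $k$ arms each need $k/\epsilon$ pulls under global DP. Under edit DP, the $m$ worst arms must be pulled $\Omega(\min\{m,H\}/\epsilon)$ times on average, however large their gaps are.
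2. *Matching algorithm* (Theorem 8). It uses a score that is nearly invariant under shifts, and it eliminates only sets of arms that have a short description.
3. *Minimax regret* (Theorem 9). We establish the rate displayed in the abstract. Under approximate edit DP the rate returns to $\sqrt{KT}+K/\epsilon$ (Proposition 10). Hence pure and approximate DP are polynomially separated.

## 2 Background

Throughout, $K\ge2$ and $0<\epsilon\le1$. The letters $c,C$ denote positive universal constants.

**Bernoulli bandits.** An instance is a vector $\mu\in[0,1]^K$. At step $t\le T$, a policy $\pi$ selects an arm $a_t$ and observes $r_t\sim\mathrm{Ber}(\mu_{a_t})$. The policy may know $T$. Let $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$, and let $N_a$ be the number of pulls of arm $a$. The regret is $\mathrm{Reg}_T(\pi,\mu)=\sum_a\Delta_a\mathbb E[N_a]$.

A policy can be tailored to one labelling of the arms. We therefore state lower bounds for $\overline{\mathrm{Reg}}_T(\pi,\mu)$, the regret averaged over a uniformly random relabelling, as in Simchowitz et al. (2017). In that experiment, $N_j$ counts the pulls of the arm that carries the mean $\mu_j$.

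**Bandits under DP.** For an action sequence $\mathbf a$ and a reward list $\mathbf r$, put
$$\mathcal V_{\mathbf r}(\mathbf a)=\prod_{t=1}^T\pi_t(a_t\mid a_1,r_1,\dots,a_{t-1},r_{t-1}).$$
A table $\mathbf x\in\{0,1\}^{T\times K}$ has one row of potential rewards per user. On this table, the policy outputs $\mathbf a$ with probability $\mathcal M_{\mathbf x}(\mathbf a)=\mathcal V_{\mathbf r}(\mathbf a)$, where $r_t=x_{t,a_t}$.

**Definition 1 (Edit DP).** Two tables are *neighbours* if one is obtained from the other by (a) replacing a row, or (b) deleting a row and appending an arbitrary row at the end. A policy is *$(\epsilon,\delta)$-edit DP* if $\mathcal M_{\mathbf x}(E)\le e^\epsilon\mathcal M_{\mathbf x'}(E)+\delta$ for all neighbours and all $E\subseteq[K]^T$. When $\delta=0$, it is *$\epsilon$-edit DP*.

Keeping only (a) gives global DP. Keeping only (b) changes $\epsilon$ by at most a factor of two in the pure case, since a replacement is a composition of two moves of type (b).

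**Complexity terms.** Define
$$n_T(\Delta)=\frac{\log T}{\Delta\min\{\Delta,\epsilon\}},\qquad n_T(0)=\infty,\qquad \Lambda(\mu)=\sum_{a:\Delta_a>0}\frac1{\min\{\Delta_a,\epsilon\}}.$$
The divergence of Azize et al. (2025) is $\mathrm d_\epsilon(p,q)=\min_{p\le z\le q}\{\epsilon(z-p)+\mathrm{kl}(z,q)\}$. For means in $[1/4,3/4]$, Pinsker's inequality and $\mathrm{kl}\le\chi^2$ place $\mathrm d_\epsilon(\mu_a,\mu^\star)$ between $1/2$ and $6$ times $\Delta_a\min\{\Delta_a,\epsilon\}$. Thus $\Lambda(\mu)\log T$ is their optimal regret up to a universal factor, and $n_T(\Delta_a)$ is the corresponding number of pulls.

Let $m(z)=\#\{a:\Delta_a>z\}$. Our new quantities are
$$H=\max\big\{k:\text{ at least $k$ arms satisfy }n_T(\Delta_a)\ge k/\epsilon\big\},\qquad \Psi_T(\mu)=\frac1\epsilon\int_0^1m(z)\min\{m(z),H\}\,\mathrm dz.$$
We have $1\le H\le K$ and $\Psi_T(\mu)\le K^2/\epsilon$.

## 3 Regret Lower Bound under $\epsilon$-edit DP

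**Theorem 2 (Instance-wise lower bound).** Let $T\ge(64K/\epsilon)^8$. Let $\pi$ be an $\epsilon$-edit DP policy with regret at most $T^{3/4}$ on every Bernoulli instance. Then, for every $\mu\in[1/4,3/4]^K$,
$$\overline{\mathrm{Reg}}_T(\pi,\mu)\ge c\,\Psi_T(\mu).$$
If, in addition, all nonzero gaps are at least $T^{-1/8}$, then
$$\overline{\mathrm{Reg}}_T(\pi,\mu)\ge c\,\big(\Lambda(\mu)\log T+\Psi_T(\mu)\big).$$

The bound $T^{3/4}$ is a finite-time substitute for consistency.

**Implications of Theorem 2.**

(a) *The per-arm formula can fail by a factor $K/\log T$.* Give half of the arms mean $1/2$ and the others mean $1/4$. Then $\Lambda(\mu)\log T\asymp K\log T/\epsilon$, whereas $H\ge K/2$ and $\Psi_T(\mu)\asymp K^2/\epsilon$. The per-arm term becomes dominant only at horizons exponential in $K$. An analysis with $K$ fixed and $T\to\infty$ cannot detect this cost.

(b) *Ties are not needed.* Take evenly spaced means $\mu_a=3/4-(a-1)/(2K)$, with $\epsilon=1$ and $\log T\le K$. Then $H\asymp(K^2\log T)^{1/3}$, and
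$$\Lambda(\mu)\log T\asymp K\log K\log T,\qquad \Psi_T(\mu)\asymp K^{5/3}(\log T)^{1/3}.$$

(c) *The arms interact.* When $H=K$, we have $\Psi_T(\mu)=\epsilon^{-1}\sum_{a,b}\min\{\Delta_a,\Delta_b\}$, a sum over pairs of arms.

The proof uses three lemmas, proved in Appendix B. A *run* of $\mathbf a$ is a maximal interval of steps on which $a_t$ is constant.

**Lemma 3 (Erasing the start of every run).** Let $\pi$ be $\epsilon$-edit DP and fix $\mathbf a$. If $\mathbf r$ and $\mathbf r'$ differ only within the first $L$ steps of each run of $\mathbf a$, then $\mathcal V_{\mathbf r}(\mathbf a)\le e^{2\epsilon L}\,\mathcal V_{\mathbf r'}(\mathbf a)$.

The exponent does not depend on the number of runs. This limits how many arms can be sorted after a few pulls each.

**Lemma 4 (Many pairs cannot be sorted early).** Let $\pi$ be $\epsilon$-edit DP, and run it on a random relabelling of any instance. For distinct indices $g_1,b_1,\dots,g_k,b_k$ and any integer $n\ge1$,
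$$\sum_{i=1}^k\Big(\mathbb P(N_{g_i}\ge n)-2\,\mathbb P(N_{b_i}\ge n)\Big)\le2\sqrt{\epsilon k(n-1)}.$$

The third lemma is a finite-time form of the usual private change of measure (Karwa and Vadhan, 2018; Shariff and Sheffet, 2018).

**Lemma 5 (Competitive arms must be pulled).** Let $\pi$ be $\epsilon$-global DP, with regret at most $B$ on every Bernoulli instance. Let $\mu\in[1/4,3/4]^K$, $0<h\le1/8$ and $D=\Delta_a+h$. For every integer $n$ with $0\le n-1\le T/2$,
$$\mathbb P_\mu(N_a<n)\le\exp\big(5(n-1)D\min\{D,\epsilon\}\big)\sqrt{\frac{2B}{hT}}.$$

**Proof of Theorem 2.** Put $c_0=1/640$ and $h=T^{-1/8}$. Then $h\le\epsilon/(64K)$ and $T\ge2^{56}$.

*Step 1: Arms that cannot be abandoned.* We claim that $\mathbb P(N_a\ge n)\ge1/2$, under every labelling, in each of two cases:

- $\Delta_a\ge h$ and $n-1\le c_0\,n_T(\Delta_a)$;
- $\Delta_a<h$ and $n-1\le c_0K/\epsilon$.

In both cases $n-1\le T/2$. In the first, $D\le2\Delta_a$, so the exponent in Lemma 5 is at most $20c_0\log T=(\log T)/32$. In the second, it is at most $10c_0Kh\le(\log T)/32$. Hence
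$$\mathbb P(N_a<n)\le T^{1/32}\cdot\sqrt2\,T^{-1/16}\le1/2.$$

If all nonzero gaps are at least $h$, the first case with $n=\lceil c_0n_T(\Delta_a)\rceil$ gives $\overline{\mathrm{Reg}}_T\ge\frac{c_0}2\Lambda(\mu)\log T$. It remains to prove the bound with $\Psi_T$.

Let $\mathcal H$ be a set of $H$ indices with $n_T(\Delta_g)\ge H/\epsilon$. The two cases together give
$$\mathbb P(N_g\ge n)\ge1/2\qquad\text{for all }g\in\mathcal H\text{ and }n-1\le c_0H/\epsilon.\tag{1}$$

*Step 2: Pairing with bad arms.* Fix $z>0$ with $m=m(z)\ge1$. Put $\mathcal B=\{b:\Delta_b>z\}$ and $n=\lceil c_0\min\{m,H\}/\epsilon\rceil$. We claim that
$$\sum_{b\in\mathcal B}\mathbb P(N_b\ge n)\ge m/16.\tag{2}$$
If $|\mathcal B\cap\mathcal H|\ge m/2$, this follows from (1).

Otherwise, $\mathcal B'=\mathcal B\setminus\mathcal H$ has more than $m/2$ elements. Put $k=\min\{|\mathcal B'|,H\}$, so that $\epsilon(n-1)\le2c_0k$. Pair any $k$ elements $b_i$ of $\mathcal B'$ with $k$ elements of $\mathcal H$. Lemma 4 and (1) yield
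$$\frac1k\sum_{i=1}^k\mathbb P(N_{b_i}\ge n)\ge\frac12\Big(\frac12-2\sqrt{2c_0}\Big)\ge\frac18.$$
Averaging over all $k$-subsets of $\mathcal B'$ proves (2).

*Step 3: Integrating over the gaps.* By (2),
$$\overline{\mathrm{Reg}}_T(\pi,\mu)=\int_0^1\sum_{b:\Delta_b>z}\mathbb E[N_b]\,\mathrm dz\ge\frac{c_0}{16\epsilon}\int_0^1m(z)\min\{m(z),H\}\,\mathrm dz=\frac{c_0}{16}\Psi_T(\mu).\qquad\blacksquare$$

**Key Changes in Proof.** The double change of environment of Azize et al. (2025) modifies one arm and pays $\epsilon$ for each modified reward. Lemma 3 modifies $L$ rewards in every run of every arm and pays $2\epsilon L$ in total. Lemmas 3 and 4 need protection only against the removal of the *first* user.

## 4 Algorithm Design and Regret Analysis

A shift can change the reward sum of every block by one. Splitting the budget among the $K$ sums would then require about $K/(\epsilon\Delta)$ pulls to detect a gap $\Delta$, far more than Theorem 2 demands. We therefore start with a more stable statistic.

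For a block $y$ of $w+M-1$ consecutive rewards of one arm, let $\bar y_s$ be the mean of the window $y_s,\dots,y_{s+w-1}$. For a level $\tau$ and a scale $\gamma\in(0,1]$, define
$$G(y;\tau,\gamma)=\sum_{s=1}^M\Big[\frac{2(\tau-\bar y_s)}\gamma-\frac12\Big]_0^1,$$
where $[\cdot]_0^1$ denotes clipping to $[0,1]$.

**Proposition 6 (A shift-stable score).**

(a) Suppose all window means are within $\gamma/4$ of $p$. Then $G=0$ if $p\ge\tau$, and $G=M$ if $p\le\tau-\gamma$.

(b) Fix disjoint time intervals, each assigned to one arm. Between neighbouring tables, every score of every block changes by at most $1$, with the exception of at most one block. On that block, a score of scale $\gamma$ changes by at most $3/\gamma$.

**Discussions.** The score is a sliding-window form of subsample-and-aggregate (Nissim et al., 2007). Moving it across its range takes $\Omega(M\gamma)$ edits inside the block, as for a sum. However, it takes at least $M$ shifts, whatever the scale. The proof is in Appendix C.

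**Algorithm Design.** Our algorithm is a successive elimination scheme (Even-Dar et al., 2006; Sajed and Sheffet, 2019). It proposes either a short list of arms to drop or a short list of arms to keep, using the exponential mechanism (McSherry and Talwar, 2007). A single noisy test then confirms each proposal. This test supplies the confidence $1-1/T$, so the proposals only need to succeed with constant probability.

Let $T\ge8K$ and $\kappa=\log(8K)$. Phase $\ell\ge1$ uses
$$\gamma_\ell=\frac12\Big(\frac23\Big)^\ell,\quad w_\ell=\Big\lceil\frac{16\log T}{\gamma_\ell^2}\Big\rceil,\quad M_\ell=\lceil1000\,n_T(\gamma_\ell)\rceil,\quad k_\ell=\min\Big\{K,\Big\lfloor\frac{\epsilon M_\ell}{2500\kappa^3}\Big\rfloor\Big\}.$$
All scores in phase $\ell$ use $w_\ell$ and $M_\ell$. Given the active set $A$ and its blocks $(y_b)_{b\in A}$, there are two subroutines. Each call uses fresh randomness.

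- $\mathrm{Low}(S,\tau,\gamma)$ is true if $S\ne\emptyset$ and $\min_{b\in S}G(y_b;\tau,\gamma)+\mathrm{Lap}\big(60/(\epsilon\gamma_\ell)\big)\ge M_\ell/8$.
- $\mathrm{List}(s)$, for $s\in\mathbb R^A$, draws $R\subseteq A$ with $|R|\le k_\ell$, with probability proportional to $\exp(\sum_{b\in R}s_b)$.

> **Algorithm 1: Edit-SE**
>
> Set $A=[K]$ and $u_1=0$. For $\ell=1,2,\dots$, until step $T$:
>
> 1. Pull each $b\in A$ in turn for $w_\ell+M_\ell-1$ consecutive steps, and call its block $y_b$.
> 2. For each scale $i=1,\dots,\ell$:
>    - Put $G_b^i=G(y_b;u_i-\gamma_i,\gamma_i)$ and $s_b=4\kappa\,(G_b^i/M_\ell-1/2)$.
>    - Draw two proposals, $\mathrm{List}(s)$ and $A\setminus\mathrm{List}(-s)$.
>    - For each proposal $S$, mark the arms of $S$ if $\mathrm{Low}(S,u_i-\gamma_i,\gamma_i)$ is true.
> 3. If $\mathrm{Low}(A,u_\ell+2\gamma_\ell,\gamma_\ell)$ is true, set $u_{\ell+1}=u_\ell$. Otherwise, set $u_{\ell+1}=u_\ell+\gamma_\ell$.
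> 4. Remove the marked arms from $A$, unless all of them are marked.

Line 3 maintains an interval $[u_\ell,u_\ell+3\gamma_\ell]$ that contains $\mu^\star$. Line 2 revisits the coarse scales so that the worst arms can leave first.

**Proposition 7 (Privacy analysis).** Edit-SE is $\epsilon$-edit DP.

**Theorem 8 (Regret upper bound).** For every $\mu\in[0,1]^K$ and $T\ge8K$,
$$\mathrm{Reg}_T(\text{Edit-SE},\mu)\le C\big(\Lambda(\mu)\log T+\Psi_T(\mu)\log^3K\big).$$
The regret is also at most $C\big(\sqrt{KT\log T}+(K\log T+K^2\log^3K)/\epsilon\big)$.

**Comments.** By the second bound, Edit-SE satisfies the hypothesis of Theorem 2 once $T\ge(CK/\epsilon)^8$. The first bound does not depend on the labelling. On the instances covered by the second part of Theorem 2, the optimal regret is therefore $\Lambda(\mu)\log T+\Psi_T(\mu)$, up to a constant on the first term and a factor $O(\log^3K)$ on the second. The proofs are in Appendices C and D.

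## 5 Minimax Regret

Let $R^\star$ be the smallest worst-case regret of an $\epsilon$-edit DP policy over Bernoulli instances. Put
$$\Phi=\min\Big\{T,\ \ K^{1/3}T^{2/3}+\sqrt{KT/\epsilon},\ \ \sqrt{KT}+K^2/\epsilon\Big\}.$$

**Theorem 9 (Minimax regret).** For all $T\ge K\ge2$ and $0<\epsilon\le1$,
$$c\,\Phi\le R^\star\le C(\log T+\log^3K)\,\Phi.$$

At $\epsilon=1$, the rates compare as follows, up to logarithms.

| Horizon | Global DP | Edit DP |
|---|---|---|
| $K\le T\le K^{5/2}$ | $\sqrt{KT}$ | $K^{1/3}T^{2/3}$ |
| $K^{5/2}\le T\le K^3$ | $\sqrt{KT}$ | $K^2$ |
| $T\ge K^3$ | $\sqrt{KT}$ | $\sqrt{KT}$ |

**Proof.** *Step 1: Lower bound.* Let $B>0$ be the worst-case regret of an $\epsilon$-edit DP policy, and put $h=32B/T$. If $h>1/8$, then $B>T/256$ and we are done.

Otherwise, take $k=\lfloor K/2\rfloor$ arms of mean $1/2$ and $K-k$ arms of mean $1/4$, randomly labelled. Set
$$n=\Big\lceil\min\Big\{\frac T2,\ \frac k{64\epsilon},\ \frac1{10h\min\{h,\epsilon\}}\Big\}\Big\rceil.$$
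By Lemma 5, each optimal arm has $\mathbb P(N_g<n)\le e^{1/2}/4<1/2$. Pair the optimal arms with $k$ suboptimal ones. Lemma 4 gives $\sum_i\mathbb P(N_{b_i}\ge n)\ge k/8$, and so $B\ge kn/32$.

According to which entry attains the minimum, one of the following holds:
$$B\ge cT,\qquad B\ge cK^2/\epsilon,\qquad B\ge cK\max\{T^2/B^2,\ T/(\epsilon B)\}.$$
The third implies $B\ge c\,(K^{1/3}T^{2/3}+\sqrt{KT/\epsilon})$. Moreover, for $T\ge K$, every policy has regret at least $c\sqrt{KT}$ on some Bernoulli instance (Auer et al., 2002, proof of Theorem 5.1). Together these give $B\ge c\,\Phi$.

*Step 2: Upper bound.* The bound $T$ is trivial, and it settles the case $T<8K$. For $T\ge8K$, Theorem 8 gives the third entry of $\Phi$.

For the second entry, pull each arm for $n$ consecutive steps and let $S_a$ be its reward sum. Then commit to an arm $\hat a$ drawn with probability proportional to $e^{\epsilon S_a/2}$. An edit exchanges at most one reward in each block, so each $S_a$ changes by at most one. The policy is therefore $\epsilon$-edit DP.

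Given the sums, $\mathbb E[S_{\hat a}]\ge\max_aS_a-2\log K/\epsilon$. Also, $\mathbb E\max_a(S_a/n-\mu_a)\le\sqrt{\log K/(2n)}$. The regret is thus at most
$$Kn+T\Big(\sqrt{\frac{\log K}{2n}}+\frac{2\log K}{\epsilon n}\Big),$$
and this remains true if $Kn>T$. The choice $n=\lceil(T/K)^{2/3}+\sqrt{T/(\epsilon K)}\rceil$ gives the second entry up to a factor $C\log K$. $\blacksquare$

The last result shows that these lower bounds cannot be extended to approximate DP.

**Proposition 10 (Approximate edit DP).** For $T\ge K$ and $0<\delta\le1/2$, there is an $(\epsilon,\delta)$-edit DP policy whose regret on every Bernoulli instance is at most
$$C\min\Big\{\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a},\ \sqrt{KT\log T}\Big\}+\frac{CK\log^4(T/\delta)}\epsilon.$$

The policy uses only a secret window inside each block, and the windows move along with a shift. The proof is in Appendix E.

## 6 Discussions and Future Works

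The per-arm form of the optimal regret under global DP depends on users keeping their slots. Once participation is hidden under pure DP, the starts of all runs share one privacy budget. The regret then acquires the term $\Psi_T$, and the privacy cost can grow from $K/\epsilon$ to $K^2/\epsilon$.

Our bounds do not identify exact constants, and they leave a factor $\log^3K$ on $\Psi_T$. The instance-wise lower bound assumes means in $[1/4,3/4]$. It also remains to determine how the quadratic cost emerges as $\delta$ decreases from $1/\mathrm{poly}(T)$ to zero.

## Appendix A. Outline

Appendix B proves Lemmas 3–5. Appendix C proves Propositions 6 and 7. Appendix D proves Theorem 8, and Appendix E proves Proposition 10.

## Appendix B. Lower Bound Proof

**Proof of Lemma 3.** Define an operator $\mathsf S$ on reward lists by
$$(\mathsf S\mathbf r)_t=\begin{cases}r_{t+1}&\text{if }t<T\text{ and }a_{t+1}=a_t,\\0&\text{otherwise.}\end{cases}$$
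It drops the first reward of every run and puts a zero at the end of that run.

Let $\mathbf x$ be the table with $x_{t,a_t}=r_t$ and zeros elsewhere. Delete its first row and append a zero row to obtain $\mathbf x'$. Then $x'_{t,a_t}=(\mathsf S\mathbf r)_t$ for all $t$. By edit DP, $\mathcal V_{\mathbf r}(\mathbf a)$ and $\mathcal V_{\mathsf S\mathbf r}(\mathbf a)$ are within a factor $e^\epsilon$ of each other.

This holds for every list $\mathbf r$, so it can be iterated. By assumption $\mathsf S^L\mathbf r=\mathsf S^L\mathbf r'$, and hence
$$\mathcal V_{\mathbf r}(\mathbf a)\le e^{\epsilon L}\,\mathcal V_{\mathsf S^L\mathbf r}(\mathbf a)\le e^{2\epsilon L}\,\mathcal V_{\mathbf r'}(\mathbf a).\qquad\blacksquare$$

**Proof of Lemma 4.** Condition on the labels of the unpaired means and on the unordered pair of labels given to each $\{g_i,b_i\}$. Let $\theta_i$ be the label of $g_i$. The $\theta_i$ are independent, and each is uniform on its pair.

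*Step 1: A guessing game.* Say that pair $i$ is *settled* at the first step at which one of its two arms is selected for the $n$-th time. Put $X_i=1$ if this arm is $\theta_i$, and $X_i=-1$ if it is the other arm. Put $X_i=0$ if the pair is never settled. Then
$$X_i\ge\mathbf 1\{N_{g_i}\ge n\}-2\cdot\mathbf 1\{N_{b_i}\ge n\}.$$
It suffices to bound the mean of $X=\sum_iX_i$, which is a function of $(\theta,\mathbf a)$.

*Step 2: A masked environment.* Call step $t$ *masked* if $a_t$ belongs to a pair that is not settled at or before step $t$. This depends only on $a_1,\dots,a_t$. Let $\mathbb Q$ be the law of the experiment in which masked steps return reward zero and all other steps return their usual rewards.

Fix $\theta$ and $\mathbf a$. Let $\mathbf r$ have independent entries, with $r_t$ drawn from arm $a_t$, and let $\mathbf r^\circ$ be $\mathbf r$ with its masked entries set to zero. Then
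$$\mathbb P(\mathbf a\mid\theta)=\mathbb E[\mathcal V_{\mathbf r}(\mathbf a)],\qquad\mathbb Q(\mathbf a\mid\theta)=\mathbb E[\mathcal V_{\mathbf r^\circ}(\mathbf a)].$$
A masked step is among the first $n-1$ pulls of its arm, and hence among the first $n-1$ steps of its run. Lemma 3 gives
$$\mathbb P(\theta,\mathbf a)\le e^{2\epsilon(n-1)}\,\mathbb Q(\theta,\mathbf a).\tag{3}$$

*Step 3: Guesses are fair under $\mathbb Q$.* Under $\mathbb Q$, no reward depends on $\theta_i$ before pair $i$ is settled. We may therefore draw $\theta_i$ just after the action that settles the pair. Each settlement then adds to $X$ a fair sign that is independent of the past. There are at most $k$ settlements, so for all $\lambda>0$,
$$\mathbb E_{\mathbb Q}e^{\lambda X}\le(\cosh\lambda)^k\le e^{k\lambda^2/2}.$$
Jensen's inequality and (3) yield $\lambda\,\mathbb E_{\mathbb P}X\le2\epsilon(n-1)+k\lambda^2/2$. Optimising over $\lambda$ gives $\mathbb E_{\mathbb P}X\le2\sqrt{\epsilon k(n-1)}$. $\blacksquare$

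**Proof of Lemma 5.** Draw the successive rewards of arm $a$ in advance. For $y\in\{0,1\}^{n-1}$, let $f(y)$ be the probability of $\{N_a<n\}$ when the first $n-1$ of them equal $y$. Let $F(p)$ be the mean of $f$ under $\mathrm{Ber}(p)^{n-1}$. Thus $F(p)$ is the probability of $\{N_a<n\}$ when the mean of arm $a$ is changed to $p$.

Put $q=\mu^\star+h\in[1/4,7/8]$. When arm $a$ has mean $q$, every other arm has gap at least $h$. Hence $F(q)\le2B/(hT)$. We compare $F(\mu_a)$ with $F(q)$ in two ways.

First, $f(y)$ is a sum over action sequences of averages of $\mathcal V_{\mathbf r}(\mathbf a)$. Changing one bit of $y$ changes at most one entry of each $\mathbf r$, and so changes $f$ by a factor at most $e^\epsilon$. Therefore $|F'(p)|\le(n-1)(e^\epsilon-1)F(p)$. Since $e^\epsilon-1\le2\epsilon$,
$$F(\mu_a)\le e^{2(n-1)\epsilon D}F(q).$$

Second, $\chi^2(\mathrm{Ber}(\mu_a)\,\|\,\mathrm{Ber}(q))=D^2/(q(1-q))\le10D^2$. The Cauchy–Schwarz inequality and $f^2\le f$ give
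$$F(\mu_a)\le e^{5(n-1)D^2}\sqrt{F(q)}.$$
Use the first bound when $\epsilon\le D$, together with $F(q)\le\sqrt{F(q)}$, and the second bound otherwise. $\blacksquare$

## Appendix C. Privacy Analysis

**Proof of Proposition 6.** (a) If $p\ge\tau$, then $\tau-\bar y_s\le\gamma/4$ and every term is zero. If $p\le\tau-\gamma$, then $\tau-\bar y_s\ge3\gamma/4$ and every term is one.

(b) Each term lies in $[0,1]$ and is $(2/\gamma)$-Lipschitz in its window mean. A replacement affects only one block. There it moves at most $w$ window means, each by at most $1/w$, so $G$ changes by at most $2/\gamma$.

Now consider a deletion. Blocks before the deleted row do not change. A block after it loses its first reward and gains a last one. It therefore loses one window and gains one, and $G$ changes by at most $1$.

Finally, suppose that the deleted row is at position $t$ of a block $y$. Let $\hat y$ be $y$ followed by the reward that enters the block, so $\hat y$ has $M+1$ windows. Window $s$ of the new block is

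- window $s$ of $\hat y$, if $s\le t-w$;
- window $s$ of $\hat y$ with one reward exchanged, if $t-w<s<t$;
- window $s+1$ of $\hat y$, if $s\ge t$.

The new score is thus within $2/\gamma$ of a sum over all but one of the windows of $\hat y$. The old score is also such a sum. The total change is at most $2/\gamma+1\le3/\gamma$. $\blacksquare$

**Proof of Proposition 7.** Fix two neighbouring tables, and fix the outputs of all calls to Low and List. These outputs determine the action sequence, the blocks and the levels $u_i$. Their joint probability is a product with one factor per call. We bound the log-ratio of each factor between the two tables.

Consider a call at scale $\gamma_i$ in phase $\ell$. Let $\chi_\ell=1$ if this phase contains the exceptional block of Proposition 6, and $\chi_\ell=0$ otherwise. By the usual bounds for the Laplace and exponential mechanisms, the log-ratio is at most
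$$\frac{\epsilon\gamma_\ell}{60}\Big(1+\frac{3\chi_\ell}{\gamma_i}\Big)\quad\text{for Low},\qquad\frac{8\kappa}{M_\ell}\Big(k_\ell+\frac{3\chi_\ell}{\gamma_i}\Big)\quad\text{for List}.$$
We use the following facts:
$$\sum_\ell\chi_\ell\le1,\qquad\sum_\ell\gamma_\ell=1,\qquad\sum_\ell\ell\gamma_\ell=3,\qquad\sum_{i\le\ell}\frac1{\gamma_i}\le\frac3{\gamma_\ell},\qquad M_\ell\ge\frac{1000\kappa}{\epsilon\gamma_\ell}.$$

*Calls to Low.* Phase $\ell$ has two calls at each scale $i\le\ell$ and one more at scale $\ell$. Their total over all phases is at most $(7+21)\epsilon/60<0.47\epsilon$.

*Calls to List, exceptional block.* There are two calls per scale. They contribute at most $144\kappa/(M_\ell\gamma_\ell)\le0.144\epsilon$.

*Calls to List, shifts.* These contribute $\sum_\ell16\kappa\ell k_\ell/M_\ell$. For $\ell\le5\kappa$, use $k_\ell\le\epsilon M_\ell/(2500\kappa^3)$, which gives a total of at most $0.16\epsilon$. For $\ell>5\kappa$, we have $(2/3)^{\ell/2}\le e^{-\kappa}$, so $K\gamma_\ell\le(2/3)^{\ell/2}/16$. Using $k_\ell\le K$, these phases contribute at most
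$$\frac\epsilon{1000}\sum_{\ell\ge1}\ell\,(2/3)^{\ell/2}\le0.025\epsilon.$$

The sum of all contributions is below $\epsilon$. The action sequence is a function of the outputs, so the policy is $\epsilon$-edit DP. $\blacksquare$

## Appendix D. Regret Analysis Proof

*Step 1: The clean event.* Call a completed phase $\ell$ *clean* if every window mean is within $\gamma_\ell/4$ of the mean of its arm, and every Laplace variable has absolute value below $M_\ell/8$. Let $\mathcal C$ be the event that all completed phases are clean.

Given the earlier phases, a window fails with probability at most $2e^{-w_\ell\gamma_\ell^2/8}\le2T^{-2}$, by Hoeffding's inequality. A Laplace variable fails with probability $e^{-M_\ell\epsilon\gamma_\ell/480}\le T^{-2}$. There are at most $T$ windows. There are also at most $T$ calls to Low, since phase $\ell$ lasts at least $M_\ell\ge2\ell+1$ steps. Hence $\mathbb P(\mathcal C^c)\le3/T$, and this event contributes at most $3\max_a\Delta_a$ to the regret.

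In a clean phase, Low is false if the minimum score is zero, and true if the minimum score is at least $M_\ell/4$.

We show by induction that, while phases are clean, all optimal arms stay active and $\mu^\star\in[u_\ell,u_\ell+3\gamma_\ell]$. This holds at $\ell=1$ because $3\gamma_1=1$. In a clean phase $\ell$, Proposition 6(a) and the induction hypothesis give, for each $i\le\ell$,
$$\Delta_b\le\gamma_i\ \Rightarrow\ G_b^i=0,\qquad\qquad\Delta_b\ge5\gamma_i\ \Rightarrow\ G_b^i=M_\ell.\tag{4}$$
Thus a proposal that contains an optimal arm is never marked. The test in Line 3 is false if $\mu^\star\ge u_\ell+2\gamma_\ell$, and true if $\mu^\star\le u_\ell+\gamma_\ell$. In between, either outcome is acceptable. Since $3\gamma_{\ell+1}=2\gamma_\ell$, the new interval contains $\mu^\star$.

*Step 2: Accuracy of the lists.* For $R=\mathrm{List}(s)$ and any $b\in A$,
$$\mathbb P(b\in R)\le e^{s_b},\qquad\mathbb P(b\notin R,\ |R|<k_\ell)\le e^{-s_b}.\tag{5}$$
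These bounds follow from the injections $R\mapsto R\setminus\{b\}$ and $R\mapsto R\cup\{b\}$.

*Step 3: Eliminating one arm.* Fix a suboptimal arm $a$. Let $i$ be the first index with $5\gamma_i\le\Delta_a$. Since $5\gamma_1>1$, we have $i\ge2$, and therefore $\gamma_i>\Delta_a/8$. Put
$$t_a=\min\{m(\Delta_a/8),H\},\qquad\ell_a=\min\{\ell\ge i:\ k_\ell\ge t_a\}.$$
Consider a phase $\ell\ge\ell_a$ in which $a$ is active. Condition on clean earlier phases and on rewards of this phase whose window means are accurate. We claim that, with probability at least $3/4$, some proposal contains $a$ and has minimum score above $M_\ell/4$.

*Case 1: $t_a=m(\Delta_a/8)$.* Consider the proposal $S=\mathrm{List}(s)$ at scale $i$. By (4), the set $U=\{b\in A:G_b^i>0\}$ contains $a$ and has at most $t_a\le k_\ell$ elements. Also, $s_a=2\kappa$.

By (5), except with probability $Ke^{-\kappa}$, the set $S$ contains no arm with $G_b^i\le M_\ell/4$. Then $S\subseteq U$, so $a\notin S$ would imply $|S|<k_\ell$. By (5), the event $\{a\notin S,\,|S|<k_\ell\}$ has probability at most $e^{-2\kappa}$. The total failure probability is at most $2Ke^{-\kappa}=1/4$.

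*Case 2: $t_a=H$.* Consider $R=\mathrm{List}(-s)$ at scale $\ell$. We have $k_\ell\ge H$, $M_\ell\le1001\,n_T(\gamma_\ell)$ and $\kappa^3>21$. Hence
$$\epsilon\,n_T(5\gamma_\ell)\ge\frac{\epsilon M_\ell}{25\cdot1001}\ge\frac{2500\kappa^3H}{25025}\ge H+1.$$
By the maximality of $H$, at most $H$ arms have gap below $5\gamma_\ell$. By (4), the set $U=\{b\in A:G_b^\ell<M_\ell\}$ has at most $k_\ell$ elements and does not contain $a$.

By (5), $R\subseteq U$ except with probability $Ke^{-2\kappa}$. In that case, omitting from $R$ an arm with $G_b^\ell\le M_\ell/4$ implies $|R|<k_\ell$. By (5), this has probability at most $e^{-\kappa}$ for each such arm. So $A\setminus R$ has the claimed properties, except with probability $2Ke^{-\kappa}=1/4$.

If the phase is clean, such a proposal is marked and $a$ is removed. Consequently, for $j\ge0$,
$$\mathbb P(\mathcal C\text{ holds and $a$ is active in phase }\ell_a+j)\le4^{-j}.$$

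*Step 4: Summing the pulls.* An arm is pulled at most $2M_\ell$ times in phase $\ell$. The ratio $n_T(\gamma_{\ell+1})/n_T(\gamma_\ell)$ lies in $[3/2,9/4]$. Therefore
$$\mathbb E[N_a\mathbf 1_{\mathcal C}]\le\sum_{\ell\le\ell_a}2M_\ell+\sum_{j\ge1}2M_{\ell_a+j}\,4^{-j}\le CM_{\ell_a}.$$
If $\ell_a=i$, then $M_{\ell_a}\le Cn_T(\Delta_a)$. Otherwise $k_{\ell_a-1}<t_a\le K$, so $M_{\ell_a}\le C\kappa^3t_a/\epsilon$. In both cases,
$$\mathbb E[N_a\mathbf 1_{\mathcal C}]\le C\big(n_T(\Delta_a)+\kappa^3t_a/\epsilon\big).\tag{6}$$
Since $m$ is nonincreasing,
$$\sum_{a:\Delta_a>0}\Delta_at_a\le8\sum_a\int_0^{\Delta_a/8}\min\{m(z),H\}\,\mathrm dz\le8\epsilon\,\Psi_T(\mu).$$
Multiplying (6) by $\Delta_a$, summing over $a$ and using $\kappa\le4\log K$ proves the first bound of Theorem 8.

For the second bound, the arms with $\Delta_a\le\sqrt{K\log T/T}$ contribute at most $\sqrt{KT\log T}$ in total. Apply (6) with $t_a\le K$ to the other arms. $\blacksquare$

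## Appendix E. Approximate Edit DP

Absorbing a shift in a random partition of time is an idea used by Andersson et al. (2026). We combine it with the dyadic decomposition of Dwork et al. (2010).

**Proof of Proposition 10.** Put
$$L=\lceil\log_2T\rceil,\qquad d=\lceil\log_2K\rceil+1,\qquad\epsilon'=\frac\epsilon{(d+1)L},\qquad W=\Big\lceil\frac d{\epsilon'}\log\frac{8KL}\delta\Big\rceil.$$

*Step 1: The policy.* Phase $\ell$ uses $n_\ell=\lceil16\log T\,(4^\ell+2^\ell/\epsilon')\rceil$, so at most $L$ phases are completed. Number the active arms $j=1,2,\dots$ in playing order, and pull each for $n_\ell+2W$ consecutive steps.

For each dyadic interval $I$ of $[2^{d-1}]$, draw an independent integer $Z_I$ with $\mathbb P(Z_I=z)\propto e^{-\epsilon'|z|}$. Let $o_j$ be $\sum_{I\ni j}Z_I$, clipped to $[-W,W]$. These offsets stay secret.

In block $j$, skip the first $W+o_j$ rewards and sum the next $n_\ell$. Add $\mathrm{Lap}(1/\epsilon')$ and divide by $n_\ell$. Eliminate every arm whose estimate is more than $2^{-\ell}$ below the largest estimate.

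*Step 2: Privacy.* Fix the estimates of the earlier phases. There are fewer than $4K$ dyadic intervals, and each $j$ lies in $d$ of them. Hence
$$\mathbb P\big(\max_j|o_j|=W\big)\le8Ke^{-\epsilon'W/d}\le\delta/L.$$
A replacement changes one sum by at most one. An edit after the phase changes nothing.

Now let a row be deleted in block $j_0$, with $j_0=0$ if the row precedes the phase. The set $\{j_0+1,\dots,2^{d-1}\}$ is a disjoint union of at most $d$ dyadic intervals. Subtract one from the corresponding $Z_I$. This translation changes the probability of $Z$ by a factor at most $e^{d\epsilon'}$.

If all $|o_j|<W$, then every window with $j\ne j_0$ contains the same rewards in the new table, under the translated offsets, as it did before. The sum in block $j_0$ changes by at most one, which costs a further factor $e^{\epsilon'}$. For the reverse direction, add one instead of subtracting it.

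Each phase is therefore $(\epsilon/L,\delta/L)$-edit DP. Adaptive composition over the phases gives $(\epsilon,\delta)$-edit DP.

*Step 3: Regret.* The offsets are independent of the rewards. By Hoeffding's inequality and the Laplace tail, with probability at least $1-3/T$, all estimates of every phase $\ell$ are accurate to $2^{-\ell}/2$. On this event the optimal arms survive, and arm $a$ is active only in phases with $2^{-\ell}\ge\Delta_a/4$. Its contribution to the regret is at most
$$C\Big(\frac{\log T}{\Delta_a}+\frac{\log T}{\epsilon'}+W\Delta_a\log\frac4{\Delta_a}\Big)\le C\Big(\frac{\log T}{\Delta_a}+\frac{\log^4(T/\delta)}\epsilon\Big).$$
Summing over the arms gives the first entry of the minimum. Treating the gaps below $\sqrt{K\log T/T}$ separately gives the second. $\blacksquare$
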